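# On backward elimination and model uncertainty in propensity score adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been argued that a conservative variance is obtained by treating a selected propensity score model as known. We determine how far this holds for backward elimination. We take the favourable case of a randomized experiment with a constant effect, analysed by G-estimation with a logistic propensity score, and let the sample size grow before the number $q$ of candidate covariates. Suppose that the eigenvalues of their correlation matrix are at least $1/\kappa$. Selection is then negligible when the threshold for the squared Wald statistics exceeds $(2+\varepsilon)\kappa\log q$. Our main result is a matching lower bound. For every $\varepsilon\in(0,1)$, every sufficiently large fixed $\kappa$ and every diverging threshold below $(2-\varepsilon)\kappa\log q$, there are experiments in which the variance is understated by an unbounded factor and coverage tends to zero. The significance level must thus be about $q^{-\kappa}$, whereas about $q^{-1}$ suffices for forward and best subset selection. When collinearity is unrestricted, the variance can be understated by the largest possible order, $q$, even at exponentially small significance levels.

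Keywords: Backward elimination; Causal inference; Collinearity; Model uncertainty; Post-selection inference; Propensity score.

## 1 Introduction

Estimating a correctly specified propensity score by maximum likelihood does not increase the asymptotic variance of the exposure effect estimator[1]. Standard errors which treat the fitted score as known are therefore conservative. Vansteelandt, Bekaert and Claeskens[2] argue in their Section 2.6 that this remains so when the model is selected from the data, provided that the candidate models are at most locally misspecified. They caution that misspecification bias might still affect coverage. We will examine this argument for backward elimination, the search strategy which they identify as standard practice. We do so in a randomized experiment, where every candidate model is correct.

Inference after selection is known to fail when weak confounders are missed[3,4]. This cannot happen under randomization, and the available results for that case are more reassuring. With a constant effect, intervals remain conservative after a preliminary balance test of one covariate[5], or after a joint test which leads to adjustment for all covariates or none[6]. Zhao and Ding[6] leave the selection of individual covariates open. Fisher[7] shows that an analyst who is blinded to the outcomes can create bias by exploiting prior knowledge of the outcome regression. Backward elimination uses no such knowledge.

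In linear regression, it has long been known that screening makes noise variables appear significant[8], and that a penalty of $2\log q$ per variable protects best subset selection against this[9,10]. The closest work to ours is that of Berk et al.[11]. They show that under pure noise the largest $t$-statistic over all submodels is asymptotically at most $0.866\sqrt q$, and construct designs in which it reaches $0.636\sqrt q$. These bounds concern a search over all submodels for the most significant result. They do not tell us whether an ordinary stepwise procedure can end in such a model.

In Section 2, we give thresholds above which selection can be ignored. For backward elimination, these exceed the thresholds for forward and best subset selection by a factor $\kappa$, the reciprocal of the smallest eigenvalue of the covariate correlation matrix. In Section 3, we show that this factor cannot be avoided. Section 3.2 gives a strongly collinear example in which the variance bound of [2] fails by a factor of order $q$. Section 3.3 contains the main result: for large fixed $\kappa$, the threshold $2\kappa\log q$ is sharp, including its constant. Proofs are given in the Appendix.

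## 2 Model uncertainty in a randomized experiment

### 2.1 Setting

We observe $n$ independent copies of $(A,L,Y)$, where $Y=\tau A+W$. The exposure $A$ is Bernoulli with mean $\pi\in(0,1)$ and is independent of $(L,W)$. The $q$ covariates in $L$ are bounded and standardized, with nonsingular correlation matrix $\Sigma$. We take $E(W)=0$ and $E(W^2)=1$, and write $\sigma_A^2=\pi(1-\pi)$. We say that the experiment has *collinearity at most* $\kappa$ if all eigenvalues of $\Sigma$ are at least $1/\kappa$.

For a set $S$ of covariates, let $\hat\pi_S$ be the fitted logistic regression of $A$ on an intercept and $L_S$. The G-estimator[1,2] is

$$\hat\tau_S=\frac{\sum_i\{A_i-\hat\pi_S(L_i)\}Y_i}{\sum_i\{A_i-\hat\pi_S(L_i)\}A_i}.$$

Given a threshold $\lambda>0$, we consider three ways of choosing a model $\hat S$.

- *Backward elimination* starts from the full model. It removes the covariate with the smallest squared Wald statistic and refits, for as long as that statistic is below $\lambda$.
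- *Forward selection* starts from the empty model. It adds the covariate with the largest squared Wald statistic, for as long as that statistic is at least $\lambda$.
- *Best subset selection* minimizes the deviance plus $\lambda|S|$.

The choice $\lambda=2$ corresponds to the AIC, $\lambda=3.84$ to tests at the 5% level, and $\lambda=2a\log q$ to tests at level $q^{-a+o(1)}$.

Choose vectors $x_1,\dots,x_q,b$ whose Gram matrix is the covariance matrix of $(L,W)$. Let $X_S$ have columns $x_j$, $j\in S$, let $P_S$ project on their span, and let $Z$ be a standard normal vector. As in Hjort and Claeskens[12], when $n\to\infty$,

$$\sigma_A\sqrt n\,(\hat\tau_{\hat S}-\tau)\xrightarrow{d}\Lambda=b'(I-P_{\hat S})Z. \tag{1}$$

On the right, $\hat S$ results from applying the same procedure to the linear regression of $Z$ on $x_1,\dots,x_q$ with known unit error variance. Any linearly independent $x_1,\dots,x_q$ and any unit vector $b$ can arise: take $L_j=x_j'\xi/|x_j|$ and $W=b'\xi$, with $\xi$ a vector of independent random signs. The lengths of the $x_j$ are immaterial.

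On the scale of (1), the variance which treats the fitted score as known converges to 1. This is also the variance of the unadjusted estimator. The bound claimed in [2] thus reads $\mathrm{Var}(\Lambda)\le1$, and the interval with critical value $z$ has asymptotic coverage $P(|\Lambda|\le z)$. Since $\hat S$ is unchanged when $Z$ changes sign, $\Lambda$ is symmetric about zero.

For a fixed model, the bound holds because $|(I-P_S)b|\le1$. For uncorrelated covariates it also holds after selection, since the part of $\Lambda$ that is affected is a sum of independent terms $(b'x_j)(x_j'Z)1\{(x_j'Z)^2<\lambda\}$. In general, however, the projection in (1) depends on the vector that is being projected, so that the bounds for the separate models cannot be combined.

### 2.2 When selection can be ignored

We call selection *negligible* over a class of experiments if $E(\Lambda-b'Z)^2\to0$ uniformly over the class as $q\to\infty$. The variance of $\Lambda$ then tends to 1, and coverage to its nominal level.

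**Result 1.** *Fix $\varepsilon>0$. Selection is negligible*

*(a) for forward and best subset selection, over all experiments, if $\lambda\ge(2+\varepsilon)\log q$;*

*(b) for backward elimination, over experiments with collinearity at most $\kappa$, if $\lambda\ge(2+\varepsilon)\kappa\log q$, where $\kappa$ may depend on $q$;*

*(c) for backward elimination, over all experiments, if $\lambda\ge(3/4+\varepsilon)q$.*

These upper bounds rest on familiar arguments. Parts (a) and (b) use a sum over models as in [9,10], and part (c) uses the counting argument of Berk et al.[11]. Parts (b) and (c) may look very wasteful, since they ignore how the algorithm reaches its final model. We will see that little is lost.

## 3 Lower bounds for backward elimination

### 3.1 Replicated measurements of a composition

Our examples involve $k$ latent quantities whose total varies little, such as the components of a diet. The $g$th quantity is measured $m_g$ times with independent errors, and the outcome depends on the total.

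Formally, let $e_{gi}$ and $f_g$, for $g\le k$ and $i\le m_g$, be orthonormal vectors. Put $\bar f=k^{-1}\sum_gf_g$. For $0<\eta<\alpha$, define

$$x_{gi}=e_{gi}+\sqrt\alpha\,(f_g-\bar f)+\sqrt\eta\,\bar f,\qquad u=\sqrt k\,\bar f. \tag{2}$$

The unit vector $u$ represents the total. The Gram matrix of the $x_{gi}$ dominates the identity, and their common squared length is at most $1+\alpha$. The collinearity is therefore at most $1+\alpha$. We call the measurements of one quantity a *group*, and a group with one remaining member a *singleton*.

When $\alpha$ is large, the fitted coefficients have nearly the same sum $H$ in every group. If $H$ is positive, elimination tends to retain measurements with positive chance imbalance, and this sustains $H$. Removing a singleton would force its group sum to zero, against all the other groups, so that singletons appear highly significant. The ability to retain covariates that are only jointly predictive is a classical argument for backward elimination[13]. Here it preserves a pattern which the algorithm has itself created.

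### 3.2 Unrestricted collinearity

Two measurements per group suffice to produce the largest possible order of failure.

**Result 2.** *Fix $\varepsilon\in(0,1)$ and $\lambda_0>0$. There are a constant $c>0$ and, for each large $q$, an experiment with $q$ covariates and collinearity at most $q\log^2q$, with the following property. With probability tending to 1, backward elimination gives $\Lambda^2\ge cq$ simultaneously for all thresholds*

$$\lambda_0\le\lambda\le(1-\varepsilon)\frac{q}{2\pi}.$$

*In particular, $\mathrm{Var}(\Lambda)\ge cq/2$ for large $q$, and $P(|\Lambda|\le z)\to0$ for every fixed $z$.*

Here and in other numerical constants, $\pi=3.14\ldots$. The order of the variance cannot be increased: $Z$ may be taken to have dimension $q+1$, so that $E(\Lambda^2)\le q+1$ for every selection rule. By Result 1(c), the range of thresholds is also optimal up to a constant.

The proof shows more when $\lambda$ lies in this range and $\lambda/\log q\to\infty$. Backward elimination then retains half of the covariates, each with a Wald statistic of absolute value about $\sqrt{q/\{2\pi(1+\varepsilon)\}}$. For small $\varepsilon$, this is close to $0.399\sqrt q$. Ordinary backward elimination thus attains the order of the worst-case bound of Berk et al.[11]. On the same data and at the same threshold, forward and best subset selection return the empty model with probability tending to 1.

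### 3.3 Bounded collinearity

One might hope that a Bonferroni correction suffices when the eigenvalues stay away from zero. Our main result shows that it does not, and that the constant in Result 1(b) is best possible for large $\kappa$.

**Result 3.** *For every $\varepsilon\in(0,1)$ there is a $\kappa_0$ such that the following holds for each fixed $\kappa\ge\kappa_0$. Let $\lambda=\lambda_q\to\infty$, with*

$$\lambda\le(2-\varepsilon)\kappa\log q.$$

*Then there are experiments with $q$ covariates and collinearity at most $\kappa$ in which backward elimination gives $\mathrm{Var}(\Lambda)\ge c\lambda$ for large $q$, where $c=c(\varepsilon,\kappa)>0$, and $P(|\Lambda|\le z)\to0$ for every fixed $z$.*

To see where the constant comes from, take many groups of size $m$, with $\log m$ close to $\log q$. The extreme imbalances in a group are near $\pm\sqrt{2\log m}$. If every group retains a positive extreme, then $H\approx\sqrt{2\log m}$, and each squared Wald statistic is about $\kappa H^2\approx2\kappa\log q$.

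The difficulty is to reach this state. Elimination tends to keep both extremes of a group until the end, and the first singletons are at risk of removal unless $H$ is already large. We overcome this through a cascade of classes of groups, each with more and much larger groups than the one before. Once a class has been reduced to singletons, it keeps $H$ large enough to determine the signs in the next class and to protect its singletons. The later classes meanwhile remain so well balanced that they hardly affect $H$. The last class contains nearly all groups and so determines the constant.

## 4 Discussion

The conservativeness of propensity score standard errors does not survive model selection, even when all candidate models are correct and selection makes no use of the outcome. For backward elimination with large fixed collinearity $\kappa$, the critical significance level is about $q^{-\kappa}$. When $\kappa\to\infty$, one can apply Result 2 to $\min(q,\lfloor\kappa/\log^2\kappa\rfloor)$ covariates and add uncorrelated ones. Together with Result 1, this places the critical threshold at $\min(\kappa,q)$, up to factors logarithmic in $q$.

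The thresholds in Result 1 achieve validity by returning the empty model with probability tending to 1. They therefore offer no efficiency gain, and we do not propose them for observational studies, where they would discard real confounders. A prespecified propensity score model, such as the full model, retains the variance bound.

Our results have several limitations. They concern worst cases, with $n$ tending to infinity before $q$, and do not indicate how often the problem arises in practice. The value of $\kappa_0$ in our proof is very large, of order $\varepsilon^{-6}$. Some restriction on $\kappa$ is needed, since the variance bound holds at $\kappa=1$, but we have not found the exact threshold for moderate $\kappa$. For unrestricted collinearity, we have located the constant in the critical threshold only between $1/(2\pi)$ and $3/4$.

## Appendix

### Limit distribution

By the central limit theorem, $(\sigma_A\sqrt n)^{-1}\sum_i(A_i-\pi)(L_i,W_i)$ converges to $(x_1'Z,\dots,x_q'Z,b'Z)$. The usual likelihood expansion gives, uniformly in $i$,

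$$\hat\pi_S(L_i)=\pi+\sigma_An^{-1/2}(\hat a_S+\hat\beta_S'L_{iS})+O_p(n^{-1}).$$

Here $\hat a_S=O_p(1)$, and $\hat\beta_S$ converges to $\beta_S=(X_S'X_S)^{-1}X_S'Z$, jointly over all $S$. Substitution in the G-estimator yields

$$\sigma_A\sqrt n(\hat\tau_S-\tau)\xrightarrow{d}b'Z-b'X_S\beta_S=b'(I-P_S)Z.$$

The deviance reductions converge jointly with these to $|P_SZ|^2$. The Wald statistics converge to $t_j=\beta_{Sj}/\sqrt{v_j}$, where $v_j$ is the $j$th diagonal element of $(X_S'X_S)^{-1}$. Ties have probability zero because the $x_j$ are linearly independent, so (1) follows by the continuous mapping theorem.

The variance estimator that treats the score as known is

$$\sum_i(A_i-\hat\pi_i)^2(Y_i-\hat\tau A_i)^2\Big/\Big\{\sum_i(A_i-\hat\pi_i)A_i\Big\}^2.$$

Multiplied by $n\sigma_A^2$, it converges to $E(W^2)=1$ in every model. The sample size plays no further role below.

### Proof of Result 1

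Put $U=|P_{\hat S}Z|^2$, so that $(\Lambda-b'Z)^2\le U$. Forward and best subset selection satisfy $U\ge\lambda|\hat S|$. When backward elimination stops, every retained covariate has $t_j^2\ge\lambda$. With columns of unit length we have $v_j\ge1$, hence $\beta_{\hat Sj}^2\ge\lambda$ and $U\ge|\beta_{\hat S}|^2/\kappa\ge(\lambda/\kappa)|\hat S|$.

Suppose then that $U\ge\mu|\hat S|$ with $\mu\ge3$, and put $s=(1-1/\mu)/2$. Then $U/\mu\le sU-(\mu-3)|\hat S|/2$. Since $E\exp(s|P_SZ|^2)=\mu^{|S|/2}$, summing over models gives

$$Ee^{U/\mu}\le\{1+\mu^{1/2}e^{(3-\mu)/2}\}^q.$$

By Jensen's inequality, $E(U)\le q\mu^{3/2}e^{(3-\mu)/2}$. This tends to zero when $\mu\ge(2+\varepsilon)\log q$, which proves (a) and (b). Also $P(\hat S\ne\emptyset)\le E(U)/\mu\to0$.

For (c), assume $\varepsilon<1/2$ and let $\tilde Z$ be the projection of $Z$ on the span of all covariates. There are at most $q2^q$ Wald statistics. For each, $t^2/|\tilde Z|^2$ has the Beta$\{1/2,(q-1)/2\}$ distribution, and so exceeds $x$ with probability at most $(1-x)^{(q-1)/2}$. Take $x=3/4+\varepsilon/2$ and apply a union bound. Outside an event of exponentially small probability, all these ratios are at most $x$ and $|\tilde Z|^2\le(1+\varepsilon/2)q$. Every $t^2$ is then below $\lambda$, so that $\hat S$ is empty. As $U\le|\tilde Z|^2$, the Cauchy–Schwarz inequality gives $E(U)\to0$. ∎

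### Least squares with replicated measurements

For design (2), write $Z_{gi}=e_{gi}'Z$, which we call the *value* of the measurement, and

$$Z_0=u'Z,\qquad \nu_g=(f_g-\bar f)'Z/\sqrt\alpha,\qquad r=\sqrt{\eta k},\qquad\gamma=\alpha/(\alpha-\eta).$$

Consider a model $S$ which retains $n_g\ge1$ members of each group $g$, with values summing to $T_g$. Define

$$w_g=\frac1{n_g+1/\alpha},\qquad\Omega=\sum_gw_g+\gamma r^2,\qquad K=\sum_gw_g(T_g-\nu_g)+\gamma rZ_0,\qquad H=\frac K\Omega. \tag{3}$$

We claim that the coefficients and their variances are

$$\beta_{gi}=Z_{gi}-c_g,\qquad c_g=w_g(T_g-H-\nu_g),\qquad v_g=1-w_g+w_g^2/\Omega, \tag{4}$$

and that

$$u'(I-P_S)Z=\gamma(Z_0-rH). \tag{5}$$

Indeed, $X_S'X_S$ is the block diagonal matrix with blocks $I+\alpha\mathbf 1\mathbf 1'$, minus $(\alpha-\eta)\mathbf 1\mathbf 1'/k$. Let $B_g=\sum_i\beta_{gi}$, with average $\bar B$ over the groups. For the moment, define $H$ by $\alpha H=(\alpha-\eta)\bar B+rZ_0/k$. The normal equations read

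$$Z_{gi}-\beta_{gi}=\alpha(B_g-H-\nu_g).$$

Calling the right side $c_g$ and using $B_g=T_g-n_gc_g$ gives the expression for $c_g$ in (4). As $\sum_g\nu_g=0$, summation over the groups gives

$$\sum_gc_g=\alpha k(\bar B-H)=\gamma r(rH-Z_0),$$

which is equivalent to $H=K/\Omega$. The left side of (5) is $Z_0-r\bar B$, which equals $\gamma(Z_0-rH)$. Finally, the blocks have inverses $I-w_g\mathbf 1\mathbf 1'$, and the Sherman–Morrison formula gives $v_g$.

We use three consequences of (4). First, members of a group have equal variances, so that a removed member is always the one whose value is nearest to $c_g$. Second, $v_g\le1$ always, and $v_g\ge1/2$ if $n_g\ge2$. Third, a singleton has Wald statistic

$$t_g=\frac{H+\nu_g+T_g/\alpha}{\sqrt{(1+\alpha)/\alpha^2+1/\Omega}}. \tag{6}$$

Note also that backward elimination acts separately on mutually orthogonal sets of covariates: its final model is the union of the final models for the separate sets. Covariates orthogonal to all others and to $b$ can therefore be added without changing $\Lambda$.

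### Proof of Result 2

By the last remark we may take $q=2k$. In (2), set $m_g=2$, $\eta=\varepsilon$ and $\alpha=k\log^2k$, and let $b=u$. For large $k$, we have $k/3\le\Omega\le3k$ in every model that retains all groups.

Let $\Delta_g=|Z_{g1}-Z_{g2}|/2$, with order statistics $\Delta_{(1)}\le\dots\le\Delta_{(k)}$. These are half-normal variables with mean $1/\sqrt\pi$. Let $K_0$ be the value of $K$ in the full model, which is centred normal with variance of order $k$. With probability tending to 1,

- $\sqrt k(\log k)^{-1/4}\le|K_0|\le\sqrt{k\log k}$;
- $|Z_0|$, all $|Z_{gi}|$ and all $\sqrt\alpha|\nu_g|$ are at most $2\sqrt{\log k}$;
- $\Delta_{(j+1)}=O(k^{-0.1})$ for $j\le k^{0.9}$, while $\sum_{i\le j}\Delta_{(i)}$ is at least a constant times $k^{0.8}$ for $j>k^{0.9}$.

We work on this event and, by symmetry, assume $K_0>0$.

We show by induction that, while a complete pair remains, each step removes the smaller value of a complete pair. Suppose that this has happened for a set $G$ of $j$ groups. By (3), such a step increases $K$ by $\Delta_g+O\{(k\log k)^{-1/2}\}$. The accumulated error is $o(K_0)$, so that, uniformly in $G$,

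$$K=\{1+o(1)\}\Big(K_0+\sum_{g\in G}\Delta_g\Big). \tag{7}$$

In particular $H>0$, and all $|\nu_g|$ and $|T_g|/\alpha$ are $o(H)$.

By (4), the coefficients of a complete pair are $\pm\Delta_g+\{1/2+o(1)\}H$, with the same second term for both. The smaller value therefore has the smaller absolute Wald statistic, and this is at most $\sqrt2(\Delta_g+H)$. By (6), every singleton has statistic $\{1+o(1)\}H\sqrt\Omega$.

Some complete pair has $\Delta_g\le\Delta_{(j+1)}$, and $\Delta_{(j+1)}=o(H\sqrt k)$. For $j\le k^{0.9}$, this follows from the lower bound on $K_0$. For larger $j$, it follows because (7) makes $H\sqrt k$ at least of order $k^{0.3}$. That pair thus has a smaller statistic than every singleton, which completes the induction.

Suppose that all pairs are reduced to singletons. By (7) and the law of large numbers, $H\to1/\{\sqrt\pi(1+\varepsilon)\}$, and all squared statistics equal $\{1+o(1)\}k/\{\pi(1+\varepsilon)\}$. They exceed $(1-\varepsilon)q/(2\pi)$, so that the algorithm stops. This case necessarily occurs when $\lambda/\log q\to\infty$, since complete pairs have squared statistics $O(\log k)$.

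Suppose instead that the algorithm stops earlier. Then every remaining pair has $\Delta_g+H\ge2d$, where $d=\sqrt{\lambda_0/8}$. Either $H\ge d$, or $G$ contains all groups with $\Delta_g<d$. In the latter case, (7) gives $H\ge E\{\Delta_1 1(\Delta_1<d)\}/4$ with probability tending to 1.

In all cases, $H$ exceeds a positive constant that does not depend on $\lambda$. The result follows from (5), since $r=\sqrt{\varepsilon k}$. ∎

### Elimination within a large group

Fix $\delta\in(0,0.1)$ and put $\theta=\delta^2/10$. For large $M$, let $m=\lceil e^{M^2/2}\rceil$ and $n_*=\lceil M^{12}\rceil$. Given $m$ values, let $N_+(t)$ and $N_-(t)$ count those above $t$ and those below $-t$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. We call the values *typical* if all have modulus at most $(1+\theta)M$, and

$$|N_\pm(t)-m\bar\Phi(t)|\le M^{-4}m\bar\Phi(t)+M^7\quad\text{for all }t\ge0. \tag{8}$$

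Independent standard normal values are typical except with probability $O(e^{-\theta M^2})$. For the maximum, this is a union bound. For (8), Bernstein's inequality shows that a binomial count with mean $\mu$ deviates by more than $M\sqrt{2\mu}+M^2$ with probability at most $2e^{-M^2}$. We apply this at $t=0$ and at the points where $m\bar\Phi(t)$ is an integer, use $M\sqrt{2\mu}\le M^{-4}\mu+M^6/2$, and interpolate by monotonicity.

Let $G_\pm(t)$ be the sum of the moduli of the values counted by $N_\pm(t)$. For typical values, $G_\pm(t)=tN_\pm(t)+\int_t^{2M}N_\pm(y)\,dy$. Hence (8) gives, for large $M$,

$$|G_\pm(t)-m\phi(t)|\le M^{-4}m\phi(t)+3M^8\quad(0\le t\le2M), \tag{9}$$

$$N_+\{(1-\theta/2)M\}>n_*. \tag{10}$$

**Lemma.** *Let $\alpha\ge1$ and let $M$ be sufficiently large, given $\delta$. Starting from typical values, repeatedly remove the value nearest to the centre*

$$c=\frac{T-h}{n+1/\alpha},$$

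*where $n\ge2$ and $T$ are the number and the sum of the remaining values. The number $h$ may change arbitrarily between steps, subject to $|h|\le M^2$.*

*(a) While $n\ge n_*$, we have $|T/n|\le1/M$ and $|c|\le2/M$.*

*(b) Suppose also that $h\ge2\delta M$ at each removal made when $n\le n_*$. Then $T/n\ge-\delta M$ throughout, and when one value remains it is at least $(1-\theta)M$.*

*Proof.* (a) By (9), the bound on the mean holds initially. While $n\ge n_*$, we have $|c-T/n|\le2M^{-10}$, and a removal changes the mean by $O(M^{-11})$.

Consider the first removal which violates the bound on the mean. By symmetry, suppose that it takes the mean below $-1/M$, and call the removed value $x$. Just before this removal,

$$T/n<-1/(2M),\qquad c<0,\qquad x>T/n\ge-1/M.$$

Moreover, all centres so far have been in $[-2/M,2/M]$.

If $x\ge2/M$, then every value above $x$ is still present, since it was further than $x$ from every centre. No remaining value lies in $[-x,x)$, since it would be nearer than $x$ to $c<0$. Thus $T\ge G_+(x)-G_-(x)$. As $G_+(x)\le2Mn$, (9) gives $T\ge-8M^{-3}n-7M^8$. This contradicts $T/n<-1/(2M)$.

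If $x<2/M$, then every value above $6/M$ is still present. Hence $n\ge m/3$ and, by (9), $T\ge G_+(6/M)-G_-(0)\ge-O(mM^{-2})$. This is again a contradiction.

(b) Consider the time at which $n=n_*$. If a value $x$ remains, then by (a) so does every value of modulus above $|x|+4/M$. By (10), all remaining values therefore have modulus between $(1-\theta)M$ and $(1+\theta)M$.

We check that each later removal preserves $T/n\ge-\delta M$. Removing a negative value raises the mean. If there are no negative values, the mean stays positive. Suppose then that a positive value is removed while a negative one is present. This requires $c\ge-\theta M$, so that

$$T\ge2\delta M-\theta M(n+1).$$

If $n-1\ge4/\delta$, the new mean is at least $-\{\theta(n+1)+1+\theta\}M/(n-1)\ge-\delta M$.

Otherwise $\theta(n+1)\le\delta/2$, and hence $T>\theta Mn$. Positive values must then outnumber negative ones. After the removal they are still at least as numerous, so that the new mean is at least $-\theta M$.

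Finally, a single remaining value is at least $-\delta M$ and has modulus at least $(1-\theta)M$. It is therefore positive. ∎

### Proof of Result 3

**Construction.** Choose an integer $R>14/\varepsilon$, and put

$$C=15R,\qquad\delta=\frac1{10RC},\qquad\theta=\frac{\delta^2}{10},\qquad\kappa_0=2+(5R/\delta)^2.$$

Fix $\kappa\ge\kappa_0$ and let $\alpha=\kappa-1$, so that $\delta\sqrt\alpha>5R$. Let $M_*$ be a sufficiently large constant, depending only on $R$ and $\kappa$. Define $M$ by

$$\lambda=\kappa(1-7/R)M^2. \tag{11}$$

As $M\to\infty$, we can write $M=M_0C^J$ with $M_*\le M_0<CM_*$ and $J\to\infty$.

We use design (2) with groups arranged in classes $\ell=0,\dots,J$. Class $\ell$ has $k_\ell=\lceil\alpha\rceil R^\ell$ groups and scale $M_\ell=M_0C^\ell$. Groups in class 0 have one member, and groups in class $\ell\ge1$ have $\lceil e^{M_\ell^2/2}\rceil$ members. We take $\eta=1/k$, so that $r=1$ and $1\le\gamma\le2$.

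Let $\mathcal E$ be the event that

1. every value in class 0 lies in $[M_0,(1+\theta)M_0]$;
2. every group in class $\ell\ge1$ is typical at scale $M_\ell$;
3. $|Z_0|\le1$, and $|\nu_g|\le\sqrt{M_\ell}$ for every group in class $\ell\ge0$.

The first condition is independent of the others. Its probability is bounded away from zero, because $k_0$ is fixed and $M_*\le M_0<CM_*$. The other two hold together with probability at least

$$P(|Z_0|\le1)-\sum_{\ell}k_\ell\,O(e^{-\theta M_\ell^2}+e^{-M_\ell/2}),$$

which exceeds $1/2$ when $M_*$ is large. Hence $P(\mathcal E)\ge p$ for some $p=p(\varepsilon,\kappa)>0$. We now follow the algorithm on $\mathcal E$.

**The invariant.** For $1\le\ell\le J$, say that the current model is *at stage $\ell$* if

- each group in a class $j<\ell$ is a singleton, with value at least $(1-\theta)M_j$;
- each group in class $\ell$ is nonempty, with mean value at least $-\delta M_\ell$;
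- each group in a class $j>\ell$ has more than $\lceil M_j^{12}\rceil$ members, with mean value of modulus at most $1/M_j$.

The full model is at stage 1. We prove by induction that the algorithm passes through the stages in order, and that every removal satisfies the hypotheses of the Lemma with $h=H+\nu_g$.

Consider a model at stage $\ell$. Each $w_gT_g$ is the mean value of the group, multiplied by a factor between 0.9 and 1. The contributions to $K$ in (3) are therefore as follows.

- The terms $w_gT_g$ from classes below $\ell$ sum to at least $0.8k_{\ell-1}M_{\ell-1}$.
- Those from class $\ell$ sum to at least $-\delta k_\ell M_\ell=-0.1k_{\ell-1}M_{\ell-1}$.
- Together, these two sets of terms sum to at most $1.2k_\ell M_\ell$.
- All other terms have total modulus at most $2k_\ell\sqrt{M_\ell}+2\sum_{j>\ell}k_j/M_j+2=O(k_\ell\sqrt{M_\ell})$.

For large $M_*$, it follows that $k_{\ell-1}M_{\ell-1}/2\le K\le2k_\ell M_\ell$. Likewise, $0.9k_{\ell-1}\le\Omega\le2k_\ell$. Hence $2.5\delta M_\ell\le H\le3RM_\ell$, and

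$$2\delta M_\ell\le H+\nu_g\le4RM_\ell\qquad\text{for all groups in classes up to }\ell. \tag{12}$$

In particular, $|H+\nu_g|\le M_j^2$ for every group in a class $j\ge\ell$.

Suppose that some group in class $\ell$ is not yet a singleton. By (4) and (12), its coefficients have modulus at most $(2.2+2R)M_\ell$, and its Wald statistics have modulus at most $5RM_\ell$. Since $25R^2M^2<\lambda$, the algorithm does not stop.

All current singletons have positive values; in class $\ell$ this is part (b) of the Lemma. By (6), (12) and $\Omega\ge0.9\alpha$, their statistics are at least

$$\frac{2\delta M_\ell}{\sqrt{4/\alpha}}=\delta\sqrt\alpha\,M_\ell>5RM_\ell.$$

The next removal thus concerns a group with at least two members. Since $v_g\le1$, the removed coefficient has modulus at most $5RM_\ell$.

If that group is in class $\ell$, then (12) and part (b) of the Lemma preserve the invariant. If it is in a class $j>\ell$, then $5RM_\ell\le M_j/3$. By part (a), the removed value has modulus at most $M_j/3+2/M_j$. None of the values counted in (10) is therefore ever removed from such a group, and part (a) preserves the invariant.

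When all groups in class $\ell<J$ have become singletons, part (b) shows that the model is at stage $\ell+1$. This completes the induction.

**The final model.** The algorithm therefore reaches a model in which every group is a singleton, and the values in class $J$ are at least $(1-\theta)M$. All $w_g$ now equal $\alpha/(1+\alpha)$, and class $J$ contains a fraction at least $1-1/R$ of the groups. Since $k\to\infty$, (3) gives $\Omega\to\infty$ and

$$H\ge\{1-o(1)\}(1-\theta)(1-1/R)M.$$

By (6) and (11), every covariate then satisfies, for large $q$,

$$t_g^2\ge\{1-o(1)\}\,\kappa(1-1/\kappa)^2(1-\theta)^2(1-1/R)^2M^2\ge\{1-o(1)\}\,\kappa(1-6/R)M^2>\lambda.$$

The algorithm stops, and (5) gives

$$|u'(I-P_{\hat S})Z|\ge M/2\quad\text{on }\mathcal E. \tag{13}$$

**Variance and coverage.** Take $N=\lceil M\rceil$ mutually orthogonal copies of this design, with totals $u_1,\dots,u_N$, and put $b=N^{-1/2}\sum_ju_j$. The collinearity is still at most $\kappa$.

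Since $k=O(R^J)=O(M)$, the number of covariates is $O(M^2e^{M^2/2})$. By (11),

$$\frac{M^2}2\le\frac{1-\varepsilon/2}{1-7/R}\log q,$$

where the ratio is less than 1. We have thus used fewer than $q$ covariates, and add orthogonal ones to reach $q$.

Now $\Lambda=N^{-1/2}\sum_j\Lambda_j$, where the $\Lambda_j=u_j'(I-P_{\hat S})Z$ are independent and symmetric. By (13), $P(|\Lambda_j|\ge M/2)\ge p$. Hence

$$\mathrm{Var}(\Lambda)\ge pM^2/4\ge p\lambda/(4\kappa).$$

For coverage, we use the inequality of Erdős[14]: if $D$ real numbers of modulus at least $a$ receive independent random signs, then their sum lies in any given open interval of length $2a$ with probability at most $2^{-D}\binom{D}{\lfloor D/2\rfloor}$.

Condition on all $|\Lambda_j|$, and on the signs of those below $M/2$. Let $D$ be the number of the others, and take $a=M/(2\sqrt N)$. For large $q$ we have $a>z$, so that the conditional probability of $|\Lambda|\le z$ is $O\{(1+D)^{-1/2}\}$. As $D$ is binomial with mean at least $pN\to\infty$, it follows that $P(|\Lambda|\le z)\to0$. ∎
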